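\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Local entropy counts isolated solutions -- a Harnack inequality view}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

The large deviation interpolation of \cite{Sto} equips bilinearly indexed random processes with an outer sum over \emph{reference} configurations. In the binary perceptron this sum selects the Hamming sphere richest in solutions. The exponent of their number, the \emph{local entropy} (LE), is commonly read as the size of a rare well connected cluster. We ask whether the solutions that the LE counts are connected to anything, and prove that almost none are. Take any prescribed family of $e^{O(n)}$ regions of the cube. With high probability, in \emph{every} region that holds exponentially many solutions, all but an $e^{-c\sqrt n}$ fraction of them are at distance more than $cn$ from all other solutions. This holds at every margin and constraint density, for asymmetric and symmetric perceptrons, and it includes the LE maximizer. Consequently, whenever the LE is positive, clusters of linear diameter have a strictly smaller LE. The main tool is a Harnack inequality for the Gaussian projection of an arbitrary subset of the cube, whose failure probability can be made $e^{-Cn}$ for any $C$.

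\vspace*{0.2in}\noindent{\bf Index Terms: Binary perceptron; local entropy; freezing; large deviations; Harnack inequality}.

\section{Introduction}
\label{sec:intro}

Stojnic \cite{Sto} extended fully lifted interpolation to functionals of the form $\frac1p\log\sum_{\bx}Z_{\bx}^{\,p}$. Here $\bx$ is a reference configuration, and $Z_{\bx}$ is a partition function tied to it by an arbitrary function $f_{\bx}(\cdot)$. The leading example is the binary perceptron. Let $\mB^n=\{\pm1/\sqrt n\}^n$ and $m=\lfloor\alpha n\rfloor$, and let $G\in\mR^{m\times n}$ have independent standard normal entries and rows $\g_1^T,\dots,\g_m^T$. The solution set is
\begin{equation}
\cS=\{\x\in\mB^n:\ \g_a^T\x\in U,\ 1\le a\le m\}.
\end{equation}
Throughout, $U\notin\{\emptyset,\mR\}$ is a finite union of closed, possibly unbounded, intervals of positive length. The asymmetric perceptron (ABP) has $U=[\kappa,\infty)$ and the symmetric one (SBP) has $U=[-\kappa,\kappa]$. Section 5 of \cite{Sto} considers the ABP with $\kappa=0$ and sends $p\to\infty$. The outcome is the large $n$ limit of the \emph{local entropy} (LE)
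\begin{equation}\label{eq:le}
\sigma_n(\bar\delta)=\frac1n\log\max_{\bx\in\mB^n}Z_{\bx}(\bar\delta),\qquad Z_{\bx}(\bar\delta)=\big|\{\x\in\cS:\ \bx^T\x=\bar\delta\}\big|,
\end{equation}
which is interpreted there as the exponent of the densest cluster of solutions.

Definition (\ref{eq:le}) involves no connectivity, so we ask: \emph{is the densest cluster a cluster?} More generally, can any choice of the references, of $f_{\bx}$, and of $p\le\infty$ select exponentially many solutions that typically have other solutions nearby? We show that with $e^{O(n)}$ references the answer is no.

\subsection{A freezing connection}

Typical perceptron solutions were predicted to be \emph{isolated}, that is, at linear Hamming distance from all others \cite{KM,HK}. This was proved for the SBP in \cite{PX,ALS1}. The strongest result we know is due to Gong and Li \cite{GL} and includes the ABP: with probability $1-e^{-c\sqrt n}$, all but an $e^{-c\sqrt n}$ fraction of $\cS$ is isolated. On the other hand, connected clusters of linear diameter exist and can be found efficiently at small $\alpha$ \cite{ALS2}, and stable algorithms cannot reliably find isolated solutions \cite{GHLS}. The LE was introduced to describe the rare, algorithmically accessible part of $\cS$ \cite{B15,B16}, and was evaluated through lifting in \cite{Sto2}.

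The closest precedent for our answer is nonrigorous. Building on \cite{BAKZ}, Barbier \cite{Bar24,Bar25} argued that typical SBP solutions at an extensive distance from a robust reference solution are again isolated. The rigorous freezing results do not address the maximizer in (\ref{eq:le}). Its sphere may carry an exponentially small share of $\cS$, and so may lie wholly inside the exceptional set of \cite{GL}. It is also selected, using $G$, among $2^n$ candidates, so an estimate for a fixed sphere that fails with probability $e^{-c\sqrt n}$ does not transfer to it.

Let $\cN_k$ be the set of solutions that have another solution at Hamming distance exactly $k$. Our main result (Theorem \ref{thm:main}) says that, with probability $1-e^{-cn}$,
\begin{equation}\label{eq:main}
|A\cap\cN_k|\le e^{-c\sqrt{kn}}\,|A\cap\cS|+e^{\epsilon n},\qquad 1\le k\le cn,
\end{equation}
simultaneously for all $A$ in any prescribed family of $e^{Cn}$ sets. Here $C$ is arbitrarily large and $\epsilon$ is arbitrarily small. The sets need no structure, and the neighboring solution need not lie in $A$. Thus freezing is inherited by every exponentially populated region that can be specified with $O(n)$ bits after looking at $G$.

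The proof has two parts: \textbf{\emph{(i)}} a Harnack inequality for one constraint (Section \ref{sec:one}); and \textbf{\emph{(ii)}} its repeated use on $m$ constraints (Section \ref{sec:many}). Section \ref{sec:le} returns to the LE. Several ingredients have antecedents. Tracing a large value along a path of coordinates and taking a union bound over paths is the device behind Tikhomirov's superexponential estimates \cite{Tik}, which bound the projected density of a product measure from above. We need a lower bound, for an arbitrary set. Our descent is also in the spirit of Frankl and R\"odl \cite{FR}, and our barrier is of Krylov--Safonov type \cite{KS}. Projections of arbitrary sets of measure $e^{-\delta n}$, with $\delta$ small, were studied in \cite{CR}. The closing comparison of $\sqrt{kn}$ with $\log\binom nk$ is the one used in \cite{PX,ALS1,GL}.

\section{A Harnack inequality for arbitrary sets -- one constraint}
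\label{sec:one}

Let $A\subseteq\mB^n$ be nonrandom and let $\g=(g_1,\dots,g_n)$ be standard normal. For $H\subseteq\mR$ set
\[
N(H)=|\{\x\in A:\ \g^T\x\in H\}|.
\]
Fix $C,\epsilon,\rho,R>0$ and $\theta\in(0,1)$. Let $I,J\subseteq[-R,R]$ be closed intervals of lengths $|I|\ge1/n$ and $|J|=\rho$, and let $3J$ be the interval concentric with $J$ of triple length. We will find a constant $M$ such that, with probability at least $1-e^{-Cn}$,
\begin{equation}\label{eq:harnack}
N(J)\le\theta N(3J)+\frac{M}{|I|}N(I)+e^{\epsilon n}.
\end{equation}
So if $J$ receives exponentially many points, and is not dwarfed by its surroundings, then $I$ receives a share proportional to its length. The term $\theta N(3J)$ is needed because the bulk of the projection may lie far from $[-R,R]$.

The idea is to write (\ref{eq:harnack}) in terms of a test function that becomes nonpositive after $\lambda n$ small smoothing steps. At each coordinate where $A$ branches, the randomness of $g_i$ allows one such step, except with probability $O(1/L)$. The constants $\lambda>0$ and $L\ge120$ are chosen in Section \ref{sec:descent}. Below, ``$n$ large'' refers to a threshold that depends on $C,\epsilon,\rho,R,\theta,\lambda,L$, and not on $A$, $I$, or $J$.

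\subsection{One smoothing step}

Let $C_c^4$ denote the compactly supported, four times continuously differentiable functions on $\mR$. For $\varphi\in C_c^4$ and $0<D\le1/(L\sqrt n)$ define
\begin{equation}\label{eq:T}
T_D\varphi(z)=\frac{\varphi(z+D)+\varphi(z-D)}2+(LD)^4\max_{|z'-z|\le2LD}\big(\varphi^{(4)}(z')\big)_+.
\end{equation}
The map $T_D$ is subadditive and positively homogeneous, and it commutes with translations. Take a continuous $\tilde\varphi\ge T_D\varphi$ and finitely many reals $z_1,z_2,\dots$, and set
\begin{gather}
V(u)=\sum_l\varphi(z_l-u),\qquad \tilde V(u)=\sum_l\tilde\varphi(z_l-u),\nonumber\\
E=\big\{u:\ V(u)>\max\{\tilde V(u-D),\tilde V(u+D)\}\big\}.\label{eq:E}
\end{gather}
Outside $E$, one can replace $\varphi$ by $\tilde\varphi$ at no loss, provided that $u$ is shifted by $D$ in a suitable direction. We show that $E$ is sparse, whatever the $z_l$ are.

Let $Q$ be an interval of length $LD$ with midpoint $u_Q$, let $Q'$ be its closed $2D$-neighborhood, and put $\Lambda=\max_{Q'}(V^{(4)})_+$. For $u\in Q$, all of $Q'$ is within distance $2LD$ of $u\pm D$. Hence (\ref{eq:T}) gives
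\[
\tilde V(u\pm D)\ge\tfrac12\big(V(u)+V(u\pm2D)\big)+(LD)^4\Lambda.
\]
Every $u\in E\cap Q$ therefore satisfies $V(u)>V(u\pm2D)+2(LD)^4\Lambda$ for both signs. Set
\[
P(u)=V(u)-\Lambda(u-u_Q)^4/24.
\]
On $Q'$ the subtracted term lies in $[0,(LD)^4\Lambda]$, so
\begin{equation}\label{eq:peak}
P(u)>\max\{P(u-2D),P(u+2D)\},\qquad u\in E\cap Q.
\end{equation}
Also $P^{(4)}\le0$ on $Q'$, so $P''$ is concave there.

Suppose that $E\cap Q$ had three points at mutual distances greater than $4D$. By (\ref{eq:peak}) and the mean value theorem, $P'$ would have signs $+,-,+,-,+,-$ at six increasing points of $Q'$. Then $P''$ would have signs $-,+,-,+,-$ at five increasing points, which contradicts concavity. Hence $E\cap Q$ is covered by two intervals of length $8D$.

Now tile $\mR$ by such intervals $Q$. The points of a tile within distance $D$ of $E$ are covered by six intervals of length $10D$, coming from that tile and its two neighbors. Let $\mathrm p$ be a normal density of variance $4/n$ and any mean. On a tile, its supremum is at most its average plus its variation. Thus
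\[
\sum_Q\sup_Q\mathrm p\le\frac1{LD}+2\max\mathrm p\le\frac1{LD}+\sqrt n\le\frac2{LD}.
\]
We have obtained the following.

\begin{proposition}\label{prop:sparse}
For $E$ as in (\ref{eq:E}), a standard normal $g$, and every $u\in\mR$,
\[
\mP\big(\operatorname{dist}(u+2g/\sqrt n,\,E)\le D\big)\le120/L.
\]
\end{proposition}
\begin{proof}
By the two preceding estimates, the probability is at most $60D\cdot2/(LD)$.
\end{proof}

\subsection{Constructing the test functions}

Our test functions have one part attached to $J$ and one attached to $I$. We treat the two separately.

\medskip\noindent\underline{\textbf{\emph{The part attached to}} $J$}\medskip

Let $z_J$ be the midpoint of $J$, and set
\[
\zeta(z)=\Big(1-\frac{4(z-z_J)^2}{9\rho^2}\Big)_+,\qquad\chi_s=(3+s)\zeta^6-\theta\zeta^5\in C_c^4.
\]
The support of $\zeta$ is $3J$. On $J$ we have $\zeta\ge8/9$, and $3(8/9)^6>1$. Therefore
\begin{equation}\label{eq:chi0}
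\chi_0\ge\one_J-\theta\one_{3J},\qquad\chi_s\le4\cdot\one_{3J}\quad(0\le s\le1).
\end{equation}
As $z$ approaches an endpoint of $3J$ from inside, $|\zeta'|\to4/(3\rho)$ and, uniformly in $s\in[0,1]$,
\[
\chi_s''=-20\theta(\zeta')^2\zeta^3+O(\zeta^4),\qquad\chi_s^{(4)}=-120\theta(\zeta')^4\zeta+O(\zeta^2).
\]
So there is $\zeta_0>0$ such that both derivatives are nonpositive on $\{\zeta\le2\zeta_0\}$. For $n$ large and $D\le1/(L\sqrt n)$, it follows that $T_D\chi_s\le\chi_s$ on $\{\zeta\le\zeta_0\}$. Elsewhere $T_D\chi_s\le\chi_s+O(D^2)$, because $L^4D^2\le1$. Hence, for some $K_1=K_1(\theta,\rho)>0$,
\begin{equation}\label{eq:chistep}
T_D\chi_s\le\chi_s+K_1D^2\zeta^6=\chi_{s+K_1D^2},\qquad0\le s\le1.
\end{equation}

\medskip\noindent\underline{\textbf{\emph{The part attached to}} $I$}\medskip

Set
\[
q=\lceil\log n\rceil,\qquad\xi=\frac{q+3}{q-2},\qquad b_r(z)=r^{-\xi}\Big(1-\frac{z^2}{r^2}\Big)_+^q.
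\]
The function $b_r$ is a compactly supported substitute for the heat kernel. We claim that, for $n$ large,
\begin{equation}\label{eq:bstep}
T_D(-b_r)\le-b_{\tilde r}\qquad\text{whenever}\quad D\le rn^{-1/4}\quad\text{and}\quad\tilde r^2=r^2+2(q-2)D^2.
\end{equation}
Formula (\ref{eq:T}) is invariant under scaling $z$ and $D$ together. So we may take $r=1$, with step $d=D/r\le n^{-1/4}$ and variable $y=z/r$. Note that $d$ times any fixed power of $q$ tends to zero.

We first bound the last term of (\ref{eq:T}). For $|y|<1$,
\[
b_1^{(4)}(y)=q(q-1)(1-y^2)^{q-4}\big[16(q-2)(q-3)y^4-48(q-2)y^2(1-y^2)+12(1-y^2)^2\big].
\]
For $q\ge12$ this is nonnegative when $|y|\ge1/2$, and it is at least $-30q^3b_1(y)$ when $|y|\le1/2$. If $|y'|\le1/2$ and $|y'-y|\le2Ld$, then $b_1(y')\le2b_1(y)$, since $qLd\to0$. The last term of $T_d(-b_1)(y)$ is therefore at most $60L^4q^3d^4b_1(y)\le d^2b_1(y)$. It remains to prove
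\begin{equation}\label{eq:b1}
b_{\tilde r}(y)+d^2b_1(y)\le\tfrac12\big(b_1(y+d)+b_1(y-d)\big).
\end{equation}
Put
\[
w=1-y^2-d^2,\qquad t=2|y|d,\qquad\Delta=(2q-3)d^2,\qquad\Gamma=(2q-1)(q-1).
\]
Then $b_{\tilde r}(y)=\tilde r^{-2q-\xi}(w+\Delta)_+^q$ and $b_1(y)\le(w+\Delta)_+^q$. Since $(q-2)(2q+\xi)=\Gamma+2$,
\[
\tilde r^{-2q-\xi}+d^2=1-(\Gamma+1)d^2+O(q^4d^4)\le1-\Gamma d^2.
\]
Thus (\ref{eq:b1}) follows from
\begin{equation}\label{eq:b2}
(1-\Gamma d^2)(w+\Delta)_+^q\le\tfrac12\big((w+t)_+^q+(w-t)_+^q\big).
\end{equation}
This is trivial for $w\le-\Delta$. In the two remaining cases we use $\max\{w,t\}\ge d$, which follows by considering $|y|\ge1/2$ and $|y|<1/2$ separately.

\textbf{\emph{(i)}} Let $-\Delta<w\le t$. Then $t\ge d\ge3\Delta$, so $w+t\ge\frac32(w+\Delta)$. As $\frac12(3/2)^q\ge1$, (\ref{eq:b2}) holds.

\textbf{\emph{(ii)}} Let $w>t$, so that $d\le w\le1$. We have $q\Delta=(\Gamma-1)d^2$ and $(q\Delta/w)^2\le4q^4d^3/w\le d^2/w$. Using $e^x\le1+x+x^2$ on $[0,1]$, we get $(1+\Delta/w)^q\le1+\Gamma d^2/w$. The left side of (\ref{eq:b2}), divided by $w^q$, is then at most
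\[
(1-\Gamma d^2)\Big(1+\frac{\Gamma d^2}w\Big)=1+\frac{\Gamma d^2(y^2+d^2-\Gamma d^2)}w\le1+\frac{2q(q-1)y^2d^2}{w^2}=1+\binom q2\frac{t^2}{w^2}.
\]
By the binomial theorem, the right side divided by $w^q$ is at least the last expression. This proves (\ref{eq:bstep}).

\medskip\noindent\underline{\textbf{\emph{Combining the two parts}}}\medskip

Let $\tau=\min\{1/(2K_1),\lambda/(2L^2)\}$ and $r_0=n^{-2}$, and define
\[
D_j=\min\Big\{r_jn^{-1/4},\frac1{L\sqrt n}\Big\},\qquad r_{j+1}^2=r_j^2+2(q-2)D_j^2,\qquad\tau_j=\sum_{l<j}D_l^2.
\]
Let $K$ be the first index with $\tau_K\ge\tau$. Whenever $D_j<1/(L\sqrt n)$, we have $r_j<1$ and $r_{j+1}^2\ge(1+n^{-1/2})r_j^2$. This happens $O(\sqrt n\log n)$ times. Every other step adds $1/(L^2n)$ to $\tau_j$. So, for $n$ large,
\[
K\le\tau L^2n+O(\sqrt n\log n)\le\lambda n,\qquad K_1\tau_K\le1,\qquad r_K^2=(2\tau+o(1))q.
\]
With $I'$ the middle half of $I$, set
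\begin{equation}\label{eq:phi}
\varphi_j(z)=\chi_{K_1\tau_j}(z)-\frac{M_0\sqrt q}{|I|}\int_{I'}b_{r_j}(z-z')\,dz',\qquad M_0=12\sqrt{2\tau}\,e^{8R^2/\tau}.
\end{equation}
For $j=0$, the subtracted term is supported in $I$, because $r_0\le|I|/4$. It is at most $e^{11}M_0/|I|$, because
\[
\int b_{r_0}\le r_0^{1-\xi}\sqrt{\pi/q}=n^{10/(q-2)}\sqrt{\pi/q}\le e^{11}/\sqrt q.
\]
For $j=K$, we have $\sqrt q\,b_{r_K}(z)\to(2\tau)^{-1/2}e^{-z^2/(2\tau)}$ uniformly on $|z|\le4R$. Points of $3J$ and $I$ are at most $4R$ apart, so the subtracted term is at least $6-o(1)$ on $3J$. The next proposition collects these properties.

\begin{proposition}\label{prop:barrier}
Let $M=e^{11}M_0$. For $n$ large, the functions $\varphi_0,\dots,\varphi_K\in C_c^4$ and the steps $D_j\in[n^{-9/4},1/(L\sqrt n)]$ satisfy $K\le\lambda n$ and
\[
\varphi_{j+1}\ge T_{D_j}\varphi_j,\qquad\varphi_j\le4\cdot\one_{3J},\qquad\varphi_0\ge\one_J-\theta\one_{3J}-\frac M{|I|}\one_I,\qquad\varphi_K\le0.
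\]
\end{proposition}
\begin{proof}
The first inequality follows from (\ref{eq:chistep}), (\ref{eq:bstep}), and the subadditivity of $T_D$, which extends to integrals. The other three follow from (\ref{eq:chi0}) and the two estimates after (\ref{eq:phi}).
\end{proof}

\subsection{Descending through the coordinates}
\label{sec:descent}

Choose $\eta\in(0,1/2)$, then $\lambda>0$, and then $L\ge120$, so that
\begin{equation}\label{eq:const}
\log\frac1{1-\eta}\le\frac\epsilon4,\qquad\lambda\log\frac1\eta\le\frac\epsilon4,\qquad12\Big(\frac{120}L\Big)^{\epsilon/2}\le e^{-C-1}.
\end{equation}
For a prefix $\omega\in\{\pm1/\sqrt n\}^i$, $0\le i\le n$, define
\[
V_{\omega,j}(u)=\sum_{\x\in A,\ (x_1,\dots,x_i)=\omega}\varphi_j\Big(\sum_{l>i}g_lx_l-u\Big).
\]
For $j<K$, let $E_{\omega,j}$ be the set (\ref{eq:E}) formed from $V_{\omega,j}$, $V_{\omega,j+1}$, and $D_j$. It depends only on $g_{i+1},\dots,g_n$. A prefix $\omega$ of length $i-1$ has two children $\omega^\pm=(\omega,\pm1/\sqrt n)$, and
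\begin{equation}\label{eq:split}
V_{\omega,j}(u)=V_{\omega^+,j}(u^+)+V_{\omega^-,j}(u^-),\qquad u^\pm=u\mp g_i/\sqrt n.
\end{equation}

Suppose that (\ref{eq:harnack}) fails. Then $V_{\emptyset,0}(0)>e^{\epsilon n}$ by Proposition \ref{prop:barrier}. Starting from $(\emptyset,0,0)$, we move through states $(\omega,j,u)$ whose value $W=V_{\omega,j}(u)$ is positive. Positivity forces $j<K$, since $\varphi_K\le0$. Step $i$ appends one coordinate to $\omega$ according to the two summands in (\ref{eq:split}).
\begin{itemize}
\item[(a)] One summand is less than $\eta W$. We move to the state $(\omega^\pm,j,u^\pm)$ of the other. The new value is at least $(1-\eta)W$.
\item[(b)] Both summands are at least $\eta W$, and $u^\pm\notin E_{\omega^\pm,j}$ for some sign. For that sign we move to $(\omega^\pm,j+1,u^\pm+e_iD_j)$, with $e_i\in\{-1,1\}$ maximizing the value. By (\ref{eq:E}), the new value is at least $\eta W$.
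\item[(c)] Both summands are at least $\eta W$, and $u^\pm\in E_{\omega^\pm,j}$ for both signs. We move to the state $(\omega^\pm,j,u^\pm)$ of a largest summand. The new value is at least $W/2$.
\end{itemize}
Set $e_i=0$ in cases (a) and (c). Write $j_i,u_i$ for the parameters after step $i$, $\x$ for the final prefix, and $\cR$ for the set of steps of type (c). The final value is $\varphi_{j_n}(-u_n)\in(0,4]$, so $|u_n|\le3R$. There are fewer than $K$ steps of type (b). Hence
\[
e^{\epsilon n}<4(1-\eta)^{-n}\eta^{-\lambda n}2^{|\cR|}\le4e^{\epsilon n/2}2^{|\cR|},
\]
and $|\cR|\ge\epsilon n/2$ for $n$ large.

To see that so many steps of type (c) are unlikely, we read the path backwards:
\begin{equation}\label{eq:back}
j_i=\sum_{l\le i}|e_l|,\qquad u_i=u_n+\sum_{l>i}\big(g_lx_l-e_lD_{j_{l-1}}\big).
\end{equation}
For $i\in\cR$, the condition in (c) for the child that was \emph{not} taken reads
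\[
u_i+2g_ix_i\in E_{(x_1,\dots,x_{i-1},-x_i),\,j_i}.
\]
Pick $\hat u\in n^{-3}\mathbb Z\cap[-3R,3R]$ within $n^{-3}$ of $u_n$, and define $\hat u_i$ by (\ref{eq:back}) with $\hat u$ in place of $u_n$. Since every $D_j\ge n^{-3}$,
\begin{equation}\label{eq:res}
\operatorname{dist}\big(\hat u_i+2g_ix_i,\ E_{(x_1,\dots,x_{i-1},-x_i),\,j_i}\big)\le D_{j_i},\qquad i\in\cR.
\end{equation}

Now fix a nonrandom tuple $(\x,(e_i)_{i\le n},\cR,\hat u)$ with $\sum_i|e_i|<K$ and $|\cR|\ge\epsilon n/2$. There are at most $n^412^n$ of them. Both $\hat u_i$ and the set in (\ref{eq:res}) are then functions of $g_{i+1},\dots,g_n$ alone. So the $i$-th event in (\ref{eq:res}) depends only on $g_i,\dots,g_n$. By Proposition \ref{prop:sparse}, its probability given $g_{i+1},\dots,g_n$ is at most $120/L$. Integrating out $g_1,g_2,\dots$ in this order shows that (\ref{eq:res}) has probability at most $(120/L)^{\epsilon n/2}$. This yields the main result of the section.

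\begin{theorem}\label{thm:harnack}
For all $C,\epsilon,\rho,R>0$ and $\theta\in(0,1)$ there are $M$ and $n_0$ with the following property. Let $n\ge n_0$, let $A\subseteq\mB^n$, and let $I,J\subseteq[-R,R]$ be closed intervals with $|I|\ge1/n$ and $|J|=\rho$. Then
\[
\mP\Big(N(J)>\theta N(3J)+\frac M{|I|}N(I)+e^{\epsilon n}\Big)\le e^{-Cn}.
\]
\end{theorem}
\begin{proof}
The event implies (\ref{eq:res}) for one of the above tuples. By (\ref{eq:const}), its probability is at most $n^412^n(120/L)^{\epsilon n/2}\le n^4e^{-(C+1)n}\le e^{-Cn}$.
\end{proof}

\section{Moving from one to $m$ constraints}
\label{sec:many}

Fix $U$ and $\alpha,C,\epsilon>0$, and let $\mathfrak A$ be a nonrandom family of at most $e^{Cn}$ subsets of $\mB^n$. After replacing $(U,G)$ by $(-U,-G)$ if necessary, there are $\kappa\in\mR$ and $\rho_0\in(0,1)$ with
\[
[\kappa,\kappa+\rho_0]\subseteq U,\qquad[\kappa-\rho_0,\kappa)\cap U=\emptyset.
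\]
We consider distances $1\le k\le\delta n$, where $0<\delta\le\rho_0^2/4$ is chosen below, and set
\[
h_k=\sqrt{k/n},\qquad I_k=[\kappa,\kappa+h_k]\subseteq U.
\]
A constraint with $\g_a^T\x\in I_k$ is tight enough to be broken by flipping $k$ coordinates. We will show that very few solutions in $A$ avoid $I_k$ on a given large set of rows.

\subsection{Three likely events}

\textbf{\emph{(i) Every flip pushes many rows down.}} Let $\bv\in\{0,\pm2/\sqrt n\}^n$ have $k$ nonzero entries, and set
\[
F_{\bv}=\{a:\ -2h_k<\g_a^T\bv<-h_k\}.
\]
The variable $\g_a^T\bv$ is centered normal with variance $4h_k^2$. So the rows belong to $F_{\bv}$ independently, each with probability greater than $0.14$. Hoeffding's inequality gives $\mP(|F_{\bv}|<m/10)\le e^{-0.003m}$. The number of $\bv$ with $1\le k\le\delta n$ is at most $(2e/\delta)^{\delta n}$, and we choose $\delta$ so that this is at most $e^{0.001m}$ for large $n$. With probability at least $1-e^{-0.002m}$, all these $\bv$ have $|F_{\bv}|\ge m/10$.

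\textbf{\emph{(ii) Most rows of any solution lie well inside $U$.}} Let $\cJ$ be the set of intervals $J=[i\rho,(i+1)\rho]\subseteq[-R,R]$, $i\in\mathbb Z$, with $3J\subseteq U$, and let $U^\circ$ be their union. The standard Gaussian measure $\pi_0$ of $U\setminus U^\circ$ tends to zero as $\rho\to0$ and $R\to\infty$. Fix $\rho$ and $R\ge|\kappa|+1$ so that $\cJ\neq\emptyset$ and $2^n2^m\pi_0^{m/40}\le e^{-n}$ for large $n$. By a union bound, with probability at least $1-e^{-n}$, every $\x\in\mB^n$ has at most $m/40$ rows with $\g_a^T\x\in U\setminus U^\circ$.

\textbf{\emph{(iii) The Harnack inequality holds for every leave-one-out set.}} For $A\in\mathfrak A$, $k\le\delta n$, a set of rows $F$, and a row $a\notin F$, consider
\begin{equation}\label{eq:loo}
\{\x\in A:\ \g_{a'}^T\x\in U\text{ for all }a'\ne a,\ \ \g_{a'}^T\x\notin I_k\text{ for all }a'\in F\}.
\end{equation}
This set is independent of $\g_a$. We apply Theorem \ref{thm:harnack} to it conditionally on the other rows, with $\g=\g_a$, $I=I_k$, $J\in\cJ$, and $\theta=1/16$, and with $\epsilon/2$ and $C+\alpha+2$ in place of $\epsilon$ and $C$. There are at most $e^{(C+\alpha+1)n}$ choices of $(A,k,F,a,J)$. So all the resulting inequalities hold with probability at least $1-e^{-n}$.

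\subsection{Putting the pieces together}

The rest of the argument is deterministic on the intersection of the three events. Fix $A\in\mathfrak A$ and $k\le\delta n$, and write
\[
\mathcal P_F=\{\x\in A\cap\cS:\ \g_a^T\x\notin I_k\text{ for all }a\in F\}.
\]
Let $|F^*|\ge m/10$, and let $F\subseteq F^*$ have $|F|\le m/20$. At least $m/20$ rows remain in $F^*\setminus F$. By \textbf{\emph{(ii)}} and averaging, one of them, say $a$, has $\g_a^T\x\in U^\circ$ for at least half of the $\x\in\mathcal P_F$.

For $H\subseteq U$, the count $N(H)$ associated with (\ref{eq:loo}) equals $|\{\x\in\mathcal P_F:\g_a^T\x\in H\}|$. In particular, $N(I_k)=|\mathcal P_F|-|\mathcal P_{F\cup\{a\}}|$. Each real number lies in at most four of the intervals $3J$. Summing the inequalities from \textbf{\emph{(iii)}} over $J\in\cJ$ gives
\[
\frac12|\mathcal P_F|\le\frac14|\mathcal P_F|+\frac{M|\cJ|}{h_k}\big(|\mathcal P_F|-|\mathcal P_{F\cup\{a\}}|\big)+|\cJ|e^{\epsilon n/2}.
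\]
With $c_1=1/(8M|\cJ|)$, it follows that
\[
|\mathcal P_F|\le8|\cJ|e^{\epsilon n/2}\qquad\text{or}\qquad|\mathcal P_{F\cup\{a\}}|\le(1-c_1h_k)|\mathcal P_F|.
\]
Starting from $F=\emptyset$, we add rows until the first alternative occurs or $|F|>m/20$. Since $\mathcal P_{F^*}\subseteq\mathcal P_F$ throughout, and $h_km\ge\frac\alpha2\sqrt{kn}$, we find with $c_2=c_1\alpha/40$ that
\begin{equation}\label{eq:PF}
|\mathcal P_{F^*}|\le e^{-c_2\sqrt{kn}}|A\cap\cS|+8|\cJ|e^{\epsilon n/2}.
\end{equation}

Finally, let $\x\in A\cap\cN_k$, and let $\x+\bv$ be a solution at distance $k$ from it. If some $a\in F_{\bv}$ had $\g_a^T\x\in I_k$, then $\g_a^T(\x+\bv)$ would lie in $(\kappa-2h_k,\kappa)$, which is disjoint from $U$. Hence $\x\in\mathcal P_{F_{\bv}}$. There are at most $(2en/k)^k$ choices of $\bv$, so \textbf{\emph{(i)}} and (\ref{eq:PF}) give
\begin{equation}\label{eq:last}
|A\cap\cN_k|\le\Big(\frac{2en}k\Big)^k\Big(e^{-c_2\sqrt{kn}}|A\cap\cS|+8|\cJ|e^{\epsilon n/2}\Big).
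\end{equation}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
For every $U$ as in Section \ref{sec:intro} and all $\alpha,C,\epsilon>0$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\mathfrak A$ be a nonrandom family of at most $e^{Cn}$ subsets of $\mB^n$. With probability at least $1-e^{-cn}$,
\[
|A\cap\cN_k|\le e^{-c\sqrt{kn}}\,|A\cap\cS|+e^{\epsilon n}\qquad\text{for all }A\in\mathfrak A\text{ and all }1\le k\le cn.
\]
\end{theorem}
\begin{proof}
Since $\sqrt x\log(2e/x)\to0$ as $x\to0$, we can choose $c\le\min\{\delta,c_2/2\}$ so that
\[
k\log(2en/k)\le\min\{c_2\sqrt{kn}/2,\ \epsilon n/4\},\qquad1\le k\le cn.
\]
For large $n$, (\ref{eq:last}) then gives the stated inequality. The three events fail with total probability at most $e^{-0.002m}+2e^{-n}$, which is at most $e^{-cn}$ after decreasing $c$.
\end{proof}

\section{Practical relevance -- what the local entropy counts}
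\label{sec:le}

In this section $U$ and $\alpha$ are fixed and $n$ is large. A solution is \emph{$c$-isolated} if no other solution lies within Hamming distance $cn$ of it. A \emph{cluster} is a connected component of $\cS$ under single coordinate flips.

\subsection{The densest region}

There are at most $2(n+1)2^n$ Hamming spheres and balls, so Theorem \ref{thm:main} covers all of them at once. Let $\sigma_n^{\rm wide}(\bar\delta)$ be defined as in (\ref{eq:le}), but counting only solutions whose cluster has diameter at least $\epsilon n$. The reference is optimized anew for this count.

\begin{corollary}\label{cor:le}
For every $\epsilon>0$ there is $c>0$ such that, with probability at least $1-e^{-cn}$, both of the following hold.
\begin{itemize}
\item[(a)] In every Hamming sphere or ball that contains at least $e^{\epsilon n}$ solutions, all but an $e^{-c\sqrt n}$ fraction of them are $c$-isolated. This includes every maximizer in (\ref{eq:le}) when $\sigma_n(\bar\delta)\ge\epsilon$.
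\item[(b)] For every $\bar\delta$ with $\sigma_n(\bar\delta)\ge\epsilon$, one has $\sigma_n^{\rm wide}(\bar\delta)\le\sigma_n(\bar\delta)-c$.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with $\epsilon/2$, and call its constant $c'$. Summing over $k\le c'n$, the fraction of solutions in (a) that are not $c'$-isolated is at most $ne^{-c'\sqrt n}+ne^{-\epsilon n/2}$.

For (b), let $\x$ lie in a cluster of diameter at least $\epsilon n$. A path of solutions leads from $\x$ to a point at distance at least $\epsilon n/2$, and it visits every smaller distance. So $\x\in\cN_k$ for $k=\lfloor\min\{c',\epsilon/2\}n\rfloor$. Maximizing the bound of Theorem \ref{thm:main} over references gives
\[
e^{n\sigma_n^{\rm wide}(\bar\delta)}\le\big(e^{-c'\sqrt{kn}}+e^{-\epsilon n/2}\big)e^{n\sigma_n(\bar\delta)}.
\]
Both claims follow for a small enough $c$.
\end{proof}

Positivity of the LE is the defining property of the dense regions of \cite{B15,B16,Sto2}. Averaging over references gives $e^{n\sigma_n(\bar\delta)}\ge2^{-n}\binom n{(1-\bar\delta)n/2}|\cS|$. For the ABP and the SBP, the limit of $\frac1n\log|\cS|$ tends to $\log2$ as $\alpha\to0$ \cite{BNSX}. So positivity holds, for example, at any fixed $|\bar\delta|<1$ once $\alpha$ is small.

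\subsection{General couplings to the reference}

The framework of \cite{Sto} allows any function $f_{\bx}$, and mentions in particular a linear one. For $f:\mB^n\to[-\infty,\infty)$, let $\mu_f$ be the probability measure on $\cS$ proportional to $e^f$, whenever it is defined. With hard constraints, the natural measure behind $\sum_{\bx}Z_{\bx}^p$ first draws $\bx$ with probability proportional to $Z_{\bx}^p$, and then draws $\x$ from $\mu_{f_{\bx}}$. The next bound holds for each reference separately, so it applies to every $p\le\infty$, however $p$ depends on $n$. It shows that the sampled solution is isolated with high probability as soon as $\mu_{f_{\bx}}$ has exponentially small atoms.

\begin{corollary}\label{cor:weights}
For all $C,\epsilon>0$ there is $c>0$ with the following property. Let $\mathcal F$ consist of at most $e^{Cn}$ nonrandom functions, together with all linear functions $f(\x)=\sqrt n\,\h^T\x$ with $\h\in\mR^n$ and $\|\h\|_1\le Cn$. With probability at least $1-e^{-cn}$, for all $f\in\mathcal F$,
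\[
\mu_f\{\x\text{ is not $c$-isolated}\}\le e^{-c\sqrt n}+e^{\epsilon n}\max_{\x}\mu_f(\x).
\]
\end{corollary}
\begin{proof}
A weight $w\ge0$ on $\mB^n$ has at most $2^n+1$ distinct level sets $\{w>t\}$. Given $e^{O(n)}$ nonrandom weights, apply Theorem \ref{thm:main} with $\epsilon/3$ to all their level sets, and integrate over $0<t<\max_{\cS}w$. For each of these weights and each $k\le c'n$, this gives
\begin{equation}\label{eq:w}
\sum_{\x\in\cN_k}w(\x)\le e^{-c'\sqrt{kn}}\sum_{\x\in\cS}w(\x)+e^{\epsilon n/3}\max_{\cS}w.
\end{equation}
We include the $e^{Cn}$ prescribed weights $e^f$. We also include the product measures
\[
\pi_{\h'}(\x)=\prod_{i=1}^n\frac{e^{\sqrt n\,h_i'x_i}}{2\cosh h_i'},\qquad\h'\in\tfrac\epsilon6\mathbb Z^n,\quad\|\h'\|_1\le(C+\epsilon)n,
\]
of which there are $e^{O(n)}$.

Let $\|\h\|_1\le Cn$. Each factor of $\pi_{\h}$ is a convex combination of the factors at the two neighboring grid points. So $\pi_{\h}$ is a convex combination of measures $\pi_{\h'}$ with $\|\h'-\h\|_\infty\le\epsilon/6$. Each of them satisfies $\pi_{\h'}\le e^{\epsilon n/3}\pi_{\h}$, since the logarithm of a factor is $2$-Lipschitz in $h_i$. Averaging shows that (\ref{eq:w}) holds for $w=\pi_{\h}$, with $e^{2\epsilon n/3}$ in the last term. It remains to sum over $k$, normalize, and decrease the constant.
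\end{proof}

In particular, the external field $\h$ may be computed from $G$ in any manner and to infinite precision.

\subsection{Sublinear radii -- the additive term is needed}

The picture changes at radii of order $n/\log n$. Consider the ABP with margin $\kappa$, fix $\Delta>0$, and set $\ell=\lfloor\Delta^2n/(200\log n)\rfloor$. With probability $1-o(1)$, all entries of $G$ are at most $3\sqrt{\log n}$ in absolute value and all rows satisfy $\|\g_a\|_2^2\le2n$. Fix such a $G$, and suppose that $\g_a^T\bx\ge\kappa+\Delta$ for some $\bx\in\mB^n$ and all $a$.

Flip $\ell$ distinct uniformly random coordinates of $\bx$, one at a time. After $i\le\ell$ flips, the value of row $a$ is $\g_a^T\bx-2Y$, where $Y$ is a sum of $i$ draws without replacement from $(G_{al}\bar x_l)_{l\le n}$. Its mean is $(1-2i/n)\g_a^T\bx\ge\kappa+\Delta/2$. The draws have second moment at most $2/n$ and are bounded by $3\sqrt{\log n/n}$. Bernstein's inequality, which remains valid without replacement \cite[Theorem 4]{Hoe}, bounds the probability that row $a$ is violated by
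\[
\mP(Y-\mathbb EY\ge\Delta/4)\le\exp\Big(-(1-o(1))\frac{\Delta^2n}{64\ell}\Big)\le n^{-3}.
\]
This leads to the following counterpart of Corollary \ref{cor:le}.

\begin{proposition}\label{prop:small}
With probability $1-o(1)$, for every $\bx\in\mB^n$ with margin at least $\kappa+\Delta$, all but an $O(1/n)$ fraction of the points at distance $\ell$ from $\bx$ are solutions in the cluster of $\bx$.
\end{proposition}
\begin{proof}
Take a union bound over the $m$ rows and the $\ell$ steps. The endpoint of the path is uniform on the sphere of radius $\ell$.
\end{proof}

This sphere has $\exp(\Theta(n\log\log n/\log n))$ points. So, when the ABP is satisfiable at some margin larger than $\kappa$, the term $e^{\epsilon n}$ in (\ref{eq:main}) cannot be replaced by $e^{n/\log n}$.

\section{Conclusion}

The reference sum of \cite{Sto} was designed to reach atypical features of random structures. We have shown that in binary perceptrons the regions it selects, whenever they hold exponentially many solutions, consist almost entirely of isolated ones. Wide clusters such as those of \cite{ALS2} may pass through these regions, but they account for an exponentially small share of the count. The LE therefore strictly overestimates their local size. This does not rule out the LE as a guide for algorithms, which can output a reference configuration rather than a typical solution around it.

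Two limitations remain. First, Proposition \ref{prop:sparse} uses the density of the entries, so unlike \cite{GL} we do not cover discrete disorder. Second, the union bound over regions is paid for by a single row of $G$, which restricts the argument as given to $e^{O(n)}$ regions. We do not know whether Theorem \ref{thm:main} holds for families of size $e^{O(n^2)}$.

\end{document}
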